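\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathcal E}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}

\title{Sharp bounds for continuous-time marginal structural models with an unmeasured health process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
R{\o}ysland constructed the randomized trial measure of a continuous-time marginal structural model under a bound on the distance between the treatment intensity and its marginal version. We ask what this bound says about the effect of treatment when the health process is not measured. For any linear combination of expected outcomes under finitely many initiation times, we find the sharp bounds explicitly. They are obtained by solving a scalar backward equation between the initiation times and adding quantile functions at those times. For trials that randomize continuously in time, we express the sharp bounds as the value of an unconstrained convex minimization problem. Both results allow measured time-dependent covariates. Finally, we show that if the two intensities differ by at most a factor $\Gamma$, then no probability in the stabilized trial differs from its observational value by more than $(\Gamma-1)/(\Gamma+1)$, however long the follow-up. This constant is optimal.
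\end{abstract}

\section{Introduction}

A doctor follows a patient with a chronic disease and has to decide when to begin a treatment. The decision depends on the patient's health, and so does the risk of death. Afterwards a registry tells us when the treatment began and when the patient died. It may hold some laboratory values too, but much of what the doctor saw was never written down.

We would like to know what a randomized trial would have shown. If the whole health process had been recorded, we could weight the patients as in the marginal structural models of Robins, Hern\'an and Brumback \cite{RHB}. In continuous time, R{\o}ysland \cite{R} identified the weights as a likelihood ratio between an observational measure and a randomized trial measure. His existence theorem assumes that the treatment intensity $\lambda_t$ given the full history, and the intensity $a_t$ that ignores the health process, satisfy
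\begin{equation}\label{roy}
|\lambda_t-a_t|\le\theta\sqrt{\lambda_t}.
\end{equation}
The purpose of this inequality in \cite{R} is to make a stochastic exponential square integrable. It also limits how strongly health can steer the treatment, and it remains meaningful when health is unmeasured. So it is natural to ask what \eqref{roy} alone allows us to conclude about the trial.

There are two difficulties. First, selection accumulates. If the sickest patients are treated first, those who remain untreated become less representative every day. Second, the strategies we want to compare often agree for a while. The plans ``start after one year'' and ``never start'' are exposed to the same selection during the first year, so their separate worst cases need not occur together. A trial that randomizes continuously in time involves a continuum of such overlapping plans.

We will give three answers. Theorem \ref{plans} determines the sharp joint bounds for any finite family of plans by an explicit recursion. Theorem \ref{trials} gives the sharp bounds for a general randomized trial measure, and for contrasts between such measures, by a convex variational formula. Theorem \ref{stab} concerns the stabilized trial of \cite{R}. Its distance from the observational study is bounded independently of the length of follow-up, and the best constant is the same as for a single treatment decision.

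Later work on the model of \cite{R} has dealt with estimation of the weights \cite{RSR} and with graphical conditions under which an unmeasured process can be ignored \cite{RRND}. Our question belongs to sensitivity analysis, because \eqref{roy} turns out to be an intensity version of Tan's marginal sensitivity model \cite{Tan06}. For a treatment assigned at baseline, the sharp bounds in that model put the largest weights on the outcomes above a quantile; see Dorn and Guo \cite{DG}, Frauen et al.\ \cite{FMF} and, for survival outcomes, Baitairian et al.\ \cite{Bai}. We use this device throughout. In discrete time, Bonvini et al.\ \cite{Bon} bound the parameters of marginal structural models, and Shen et al.\ \cite{SBK} characterize sharp bounds for incremental interventions. In continuous time, Slud and Rubinstein \cite{SR} bound a survival curve under a different restriction on dependent censoring. Scharfstein et al.\ \cite{SRR} recover an outcome distribution from a postulated dependence of the drop-out hazard on the outcome, and our extremal models are selection models of this kind.

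The closest earlier result is that of Tan \cite{Tan25}, who represents the sharp bound for a fixed strategy in discrete time by convex optimization. For a single plan, Theorem \ref{plans} is a continuous-time counterpart of his bound with the optimization carried out. We are not aware of earlier explicit sharp bounds for overlapping plans, or of earlier sharp bounds for randomized trial measures.

\section{Measured histories and patient models}

We write $\mu[F]$ for the integral of $F$ with respect to $\mu$, and $\mu[F\mid\cdot\,]$ for conditional expectations. The norm $\|\cdot\|$ denotes total variation distance.

\subsection{The measured history}

A patient is followed on $[0,T]$, starts untreated and begins treatment at a time $T_A$, with $T_A=\infty$ if this never happens. There is no loss to follow-up. All other recorded information is collected in a process $X$. It consists of baseline covariates and finitely many counting processes, one of which, $D$, jumps at the time $T_D$ of death. The process $X$ is stopped at $T_D$. Let $\mathbb X$ be its path space and $\{\X_t\}$ its filtration. The marginal model of \cite{R} is the case $X=D$.

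We regard the law $P_0$ of $(T_A,X)$ as known. As in \cite{R}, it is absolutely continuous with respect to a Poisson reference measure. Let $a_t$ be the treatment intensity of an untreated patient given the measured history. It is $\X_t$-predictable and vanishes after death. We assume that it is bounded, and bounded away from zero on $[0,T_D]$. Put $G_t=\exp(-\int_0^ta_s\dd s)$.

\subsection{Naive laws}

The factorization of the likelihood of a point process \cite{Jac} gives
\begin{equation}\label{fact}
\begin{aligned}
P_0(T_A=\infty,\,X\in\mathrm dx)&=G_T(x)\,\Pi(\mathrm dx),\\
P_0(T_A\in\mathrm ds,\,X\in\mathrm dx)&=a_s(x)G_s(x)\,\Pi^s(\mathrm dx)\dd s,
\end{aligned}
\end{equation}
where $\Pi$ and $\Pi^s$ are probability measures that agree on $\X_s$. An analyst who believed that all confounders were measured would report $\Pi$ as the law of $X$ without treatment, and $\Pi^s$ as its law under treatment from time $s$. We fix progressively measurable versions of the kernels $\Pi^s(\,\cdot\mid\X_s)$. Since $X$ has no fixed jump times, $\X_{s-}$ and $\X_s$ agree up to $\Pi$-null sets.

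\subsection{Bounded confounding}

Write $\lambda_t=\rho_ta_t$. Squaring \eqref{roy} gives $\rho_t+1/\rho_t\le2+\theta^2/a_t$. Hence \eqref{roy} is equivalent to
\begin{equation}\label{ratio}
1/\Gamma_t\le\rho_t\le\Gamma_t,
\end{equation}
where $\Gamma_t>1$ solves $\Gamma_t+1/\Gamma_t=2+\theta^2/a_t$. We will work with \eqref{ratio} for any bounded $\X_t$-predictable process $\Gamma_t\ge1$ that is bounded away from one on $[0,T_D]$. After death we put $\Gamma_t=1$.

\subsection{Patient models}

\begin{definition}
A \emph{patient model} consists of:
\begin{enumerate}
\item a filtered probability space $(\Omega,\{\F_t\},\PP)$ with an adapted $\mathbb X$-valued path $X$, describing the course without treatment;
\item a predictable process $\rho$ satisfying \eqref{ratio};
\item progressively measurable probability kernels $K_s(\omega,\mathrm dx)$, concentrated on the paths that agree with $X(\omega)$ up to time $s$, describing the course when treatment begins at $s$.
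\end{enumerate}
The model is \emph{elementary} if $\F_t$ is generated by $\X_t$ and one variable $L$ with finitely many values.
\end{definition}

The observational measure $P$ arises by drawing $\omega$ from $\PP$, drawing $T_A$ with hazard $\lambda=\rho a$ and, if $T_A<\infty$, replacing $X(\omega)$ by a draw from $K_{T_A}$. Every uncensored model of \cite{R} satisfying \eqref{ratio} has this form, by the factorization \eqref{fact} applied to the full history. The unmeasured health process is then part of $\F_t$, and its response to treatment is absorbed in $K_s$.

\subsection{Compatibility}

A model is \emph{compatible} if $(T_A,X)$ has law $P_0$ under $P$. Define
\[
Z_t=\exp\Bigl(-\int_0^ta_s(\rho_s-1)\dd s\Bigr),\qquad\mu_t=Z_t\,\PP.
\]
The probability of remaining untreated at $t$, given $\omega$, is $G_tZ_t$. Comparison with \eqref{fact} shows that a model is compatible if and only if
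\begin{align}
\mu_t&=\Pi\quad\text{on }\X_t&&\text{for every }t,\label{C1}\\
\mu_s[\rho_sK_s(\cdot)]&=\Pi^s&&\text{for almost every }s.\label{C2}
\end{align}
On $\{T_D<s\}$ the second identity follows from the first. Together they imply
\begin{equation}\label{meanone}
\mu_s[\rho_s\mid\X_s]=1\qquad\text{for almost every }s.
\end{equation}
Given the measured history, $\mu_s$ describes the patients who are still untreated at $s$, and $\rho_s\mu_s$ describes those who begin treatment at $s$.

A compatible elementary model is a model in the sense of \cite{R}, with a constant health process, since conditioning on $L$ preserves absolute continuity. We will prove our bounds for all compatible models and their sharpness with elementary ones. Note also that choosing between two compatible models by a hidden coin gives a compatible model. The identified sets below are therefore convex.

\subsection{Prescribing outcomes}\label{prescribe}

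Suppose that $\PP$ and $\rho$ satisfy \eqref{ratio}, \eqref{C1} and \eqref{meanone}. Then $K_s=\Pi^s(\,\cdot\mid\X_s)$ gives a compatible model. We will also need a more selective choice.

Let $f$ be a measurable function on $\mathbb X$ with finitely many values, and let $n^f_s$ be its conditional law given $\X_s$ under $\Pi^s$. Let $V_s$ be a progressively measurable process with values in the same set, and let $r_s$ be its conditional law given $\X_s$ under $\rho_s\mu_s$. Draw $y$ from the maximal coupling of $r_s$ and $n^f_s$, given that the first coordinate is $V_s$. Then draw a path from $\Pi^s(\,\cdot\mid\X_s,f=y)$. The resulting kernel satisfies \eqref{C2}. Since $Z_s\rho_s$ is bounded away from zero,
\begin{equation}\label{mismatch}
\EE\bigl[K_s\{f\ne V_s\}\bigr]\le C\,\Pi\bigl[\|r_s-n^f_s\|\bigr].
\end{equation}

\subsection{Plans and trials}

The plan ``start at $s$, if alive'' gives $X$ the law $P^s=\EE[K_s(\cdot)]$. The law $P^\infty$ under ``never start'' is the law of $X$ under $\PP$. A randomized trial measure $\tilde P$ is constructed like $P$, with $\lambda$ replaced by a bounded $\X_t$-predictable intensity $\tilde a$ that vanishes after death. We call the trial \emph{stabilized} if $\tilde a=a$. For $X=D$ this is the trial of \cite[Theorem 2]{R}.

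\section{A backward equation}

\subsection{Operations on distributions}

Put
\[
g_t(p)=\min\{\Gamma_tp,\;1-(1-p)/\Gamma_t\}.
\]
This is a concave increasing bijection of $[0,1]$ with slopes $\Gamma_t$ and $1/\Gamma_t$, and
\begin{equation}\label{inverse}
1-g_t(1-g_t(p))=p.
\end{equation}
A density with values in $[1/\Gamma_t,\Gamma_t]$ can raise a probability $p$ to at most $g_t(p)$, as one sees by considering the event and its complement.

All distributions in this section are carried by fixed finite subsets of $\mathbb R$. Let $g_t\nu$ be the distribution with tail $y\mapsto g_t(\nu(y,\infty))$. Let $\nu\oplus\nu'$ be the distribution whose quantile function is the sum of those of $\nu$ and $\nu'$. It is the law of the sum under the comonotone coupling, whose joint distribution function is the minimum of the marginal ones. Both operations are therefore Lipschitz in the probability vectors.

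Put $\ell_\nu(z)=\int(y-z)^+\nu(\mathrm dy)$, and write $\nu\preceq\nu'$ if $\ell_\nu\le\ell_{\nu'}$. This is the increasing convex order. It follows from stochastic order, is preserved by mixing and implies that the means are ordered. From
$g_t(p)=p/\Gamma_t+(1-1/\Gamma_t)\min\{(\Gamma_t+1)p,1\}$
we get
\[
\ell_{g_t\nu}(z)=\frac{\ell_\nu(z)}{\Gamma_t}+\Bigl(1-\frac1{\Gamma_t}\Bigr)\min_{x\ge0}\bigl\{x+(\Gamma_t+1)\ell_\nu(z+x)\bigr\},
\]
so $g_t$ preserves $\preceq$. We also use the classical identity
$\ell_{\nu\oplus\nu'}(z)=\inf_x\{\ell_\nu(x)+\ell_{\nu'}(z-x)\}$
of Meilijson and N\'adas \cite{MN}. It shows that, whatever the dependence between $Y$ and $Y'$,
\begin{equation}\label{sum}
\operatorname{law}(Y)\preceq\nu,\quad\operatorname{law}(Y')\preceq\nu'
\quad\Longrightarrow\quad\operatorname{law}(Y+Y')\preceq\nu\oplus\nu'.
\end{equation}

\subsection{A nonlinear conditional expectation}

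For an $\X_u$-measurable variable $F$ with values in $[0,1]$, consider
\begin{equation}\label{bsde}
p_t=\Pi\Bigl[F+\int_t^ua_v\{g_v(p_v)-p_v\}\dd v\Bigm|\X_t\Bigr],\qquad t\le u.
\end{equation}
This is a backward equation of the type studied by Duffie and Epstein \cite{DE}. It involves only $\Gamma$ and the observed law. We write $p_t=\E_{t,u}[F]$. For an $\X_u$-measurable random distribution $\nu$, let $\E_{t,u}\nu$ have the tail $y\mapsto\E_{t,u}[\nu(y,\infty)]$.

\begin{lemma}\label{flow}
Equation \eqref{bsde} has a unique bounded c\`adl\`ag solution. In $L^1(\Pi)$ it is Lipschitz in $F$ and left-continuous in $t$, and $\E_{t,u}=\E_{t,v}\E_{v,u}$ for $t\le v\le u$. The map $\E_{t,u}$ takes distributions to distributions and preserves $\preceq$.
\end{lemma}

\begin{proof}
Let $c=\sup a$ and $h_v(p)=(1-a_v/c)p+(a_v/c)g_v(p)$. Integration by parts turns \eqref{bsde} into $p=\mathcal Tp$, where
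\[
(\mathcal Tp)_t=\Pi\Bigl[e^{-c(u-t)}F+\int_t^uce^{-c(v-t)}h_v(p_v)\dd v\Bigm|\X_t\Bigr].
\]
In the norm $\sup_t\Pi[|p_t|]$, the $i$th iterate of $\mathcal T$ has Lipschitz constant at most $C^i/i!$. So there is a unique solution, and the iterates converge to it from any bounded starting point. Uniqueness gives the composition rule, and Gronwall's inequality gives the Lipschitz property. The solution is a bounded martingale plus a Lipschitz process. Thus it has a c\`adl\`ag version, and $p_{t-}=p_t$ almost surely for each $t>0$.

When applied to tails, $\mathcal T$ forms a mixture of the terminal distribution, the distributions at times $v$ and their images under $g_v$. Each iterate therefore produces distributions and preserves $\preceq$, and so does the limit.
\end{proof}

\subsection{Selection among the untreated}

The next lemma shows that $\E$ measures exactly how much selection can take place while a patient waits for treatment.

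\begin{lemma}\label{selection}
\begin{enumerate}
\item[(i)] In a compatible model, let $W$ be any variable with finitely many values, and let $q_t$ be its conditional law given $\X_t$ under $\mu_t$. Then $q_t\preceq\E_{t,u}q_u$ for $t\le u$.
\item[(ii)] Let $\mathcal L$ be a finite totally ordered set of labels. Let $\mu_u$ be a probability measure on $\mathbb X\times\mathcal L$ that agrees with $\Pi$ on $\X_u$, and let $q_u$ be the conditional law of the label $L$ given $\X_u$. There are predictable processes $\rho_t(l)$, $l\in\mathcal L$, satisfying \eqref{ratio} such that, for $t\le u$, the measures
\[
\mu_t:=\exp\Bigl(\int_t^ua_v(\rho_v(L)-1)\dd v\Bigr)\mu_u
\qquad\text{and}\qquad\rho_t(L)\,\mu_t
\]
agree with $\Pi$ on $\X_t$. The conditional law of $L$ given $\X_t$ is $q_t=\E_{t,u}q_u$ under the first measure and $g_tq_t$ under the second.
\end{enumerate}
\end{lemma}

\begin{proof}
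(i) Differentiating $e^{-cv}Z_v$ gives
\[
Z_t=e^{-c(u-t)}Z_u+\int_t^ue^{-c(v-t)}Z_v\,(c-a_v+a_v\rho_v)\dd v.
\]
Let $B=\{W>y\}$ and $p_t=\mu_t(B\mid\X_t)$, taken as the ratio of the optional projections of $Z1_B$ and $Z$. By \eqref{ratio} and \eqref{meanone}, we have $\mu_v[\rho_v1_B\mid\X_v]\le g_v(p_v)$ for almost every $v$. Multiply the display by $1_B$ and by a bounded non-negative $\X_t$-measurable function, take expectations and use \eqref{C1}. This gives $p\le\mathcal Tp$, with terminal value $F=p_u$. Since $\mathcal T$ is increasing, iteration gives $p_t\le\E_{t,u}[p_u]$. So the laws are even stochastically ordered.

(ii) Put $q_t=\E_{t,u}q_u$ and $\rho_t(l)=(g_tq_{t-})(l)/q_{t-}(l)$, where $0/0=1$ and $q_{0-}=q_0$. This is a difference quotient of $g_t$, so it satisfies \eqref{ratio}. Subtracting the equations \eqref{bsde} for two consecutive tails gives
\[
q_t(l)=\Pi\Bigl[q_u(l)+\int_t^ua_v(\rho_v(l)-1)q_v(l)\dd v\Bigm|\X_t\Bigr].
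\]
The solution of this linear equation is
\[
q_t(l)=\Pi\Bigl[\exp\Bigl(\int_t^ua_v(\rho_v(l)-1)\dd v\Bigr)q_u(l)\Bigm|\X_t\Bigr].
\]
Thus $\mu_t(B,L=l)=\Pi[1_Bq_t(l)]$ for $B\in\X_t$. The assertions about the second measure follow from $\rho_t(l)q_t(l)=(g_tq_t)(l)$, which holds almost surely for each $t$.
\end{proof}

\section{Sharp bounds for treatment plans}

Fix times $0=s_0<s_1<\dots<s_k<s_{k+1}=T$ and measurable functions $f_1,\dots,f_k,f_\infty$ on $\mathbb X$, each with finitely many values. We will bound
\[
\psi=P^{s_1}[f_1]+\dots+P^{s_k}[f_k]+P^\infty[f_\infty].
\]
The functions may have either sign. So $\psi$ can be a contrast between plans, a mean in a trial that randomizes among them, or a least-squares coefficient of a marginal structural mean model fitted to them. Lower bounds follow by changing all signs, and varying the coefficients gives the support function of the joint identified set.

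Treatment at exactly $s_j$ has probability zero, so some continuity is needed to link it to the data. We call a compatible model \emph{regular} if $s\mapsto P^s[f_j]$ is left-continuous at $s_j$ for every $j$.

\begin{theorem}\label{plans}
Suppose that $\Gamma$ is left-continuous and that $s\mapsto\Pi^s$ is left-continuous in total variation at $s_1,\dots,s_k$. Let $\nu_{k+1}$ be the point mass at $f_\infty(X)$, and define
\begin{equation}\label{recursion}
\nu_j=\bigl(g_{s_j}n^{f_j}_{s_j}\bigr)\oplus\bigl(\E_{s_j,s_{j+1}}\nu_{j+1}\bigr),\qquad j=k,\dots,1.
\end{equation}
Then the supremum of $\psi$ over all regular models is
\[
U=\Pi\Bigl[\int y\,(\E_{0,s_1}\nu_1)(\mathrm dy)\Bigr].
\]
The supremum over elementary regular models is the same.
\end{theorem}

\begin{proof}
We first record a continuity property. For $B\in\X_T$ and $s<s_j$,
\[
\Pi\bigl[\,|\Pi^s(B\mid\X_s)-\Pi^{s_j}(B\mid\X_s)|\,\bigr]\le2\|\Pi^s-\Pi^{s_j}\|.
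\]
Martingale convergence then gives
\begin{equation}\label{ncont}
n^{f_j}_s\to n^{f_j}_{s_j}\quad\text{in }L^1(\Pi)\text{ as }s\uparrow s_j.
\end{equation}

\emph{The upper bound.} Assume first that \eqref{C2} holds at every $s_j$. Enlarge $\Omega$ by drawing a path from each $K_{s_j}$, and let $Y_j$ be the value of $f_j$ on that path. Put
\[
W_j=Y_j+\dots+Y_k+f_\infty(X),
\]
so that $\psi=\EE[W_1]$. We claim that the conditional law of $W_j$ given $\X_{s_j}$ under $\mu_{s_j}$ is $\preceq\nu_j$. This is clear for $j=k+1$.

Suppose that the claim holds for $j+1$. By Lemmas \ref{flow} and \ref{selection}(i), the conditional law of $W_{j+1}$ under $\mu_{s_j}$ is $\preceq\E_{s_j,s_{j+1}}\nu_{j+1}$. By \eqref{C2}, the conditional law of $Y_j$ under $\rho_{s_j}\mu_{s_j}$ is $n^{f_j}_{s_j}$. The two measures agree on $\X_{s_j}$, and the density $1/\rho_{s_j}$ lies in $[1/\Gamma_{s_j},\Gamma_{s_j}]$. Hence the conditional law of $Y_j$ under $\mu_{s_j}$ is stochastically smaller than $g_{s_j}n^{f_j}_{s_j}$. Now \eqref{sum} proves the claim. Since $\mu_0=\PP$, one more application of the two lemmas gives $\psi\le U$.

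In general, choose times $s_j'\uparrow s_j$ at which \eqref{C2} holds. The corresponding values of $\psi$ converge by regularity. The corresponding values of $U$ converge by \eqref{ncont}, the left-continuity of $\Gamma$, Lemma \ref{flow} and the Lipschitz property of $\oplus$. So again $\psi\le U$.

\emph{Sharpness.} Fix a small $\delta>0$. We construct, backwards in time, an elementary model with label $L=(V_1,\dots,V_k,V_\infty)$, where $V_j$ takes values in the range of $f_j$. Write now $W_j=V_j+\dots+V_k+V_\infty$.

Under $\mu_T$, let $X$ have law $\Pi$ and let $V_\infty=f_\infty(X)$. Define $\rho$ on $(s_k,T]$ by Lemma \ref{selection}(ii), with the label $V_\infty$. Then carry out the following steps for $j=k,\dots,1$.
\begin{enumerate}
\item Adjoin $V_j$ by a kernel that depends only on $W_{j+1}$ and the history of $X$ up to $s_j$. Choose it so that, given $\X_{s_j}$ and under $\mu_{s_j}$, the variable $V_j$ has law $g_{s_j}n^{f_j}_{s_j}$ and is comonotone with $W_{j+1}$. Extend every $\mu_t$ with $t\ge s_j$ by the same kernel. This preserves the densities between these measures.
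\item On $(s_j-\delta,s_j]$, apply Lemma \ref{selection}(ii) to the label $(V_j,\dots,V_k,V_\infty)$, ordered so that $V_j$ is non-increasing.
\item On $(s_{j-1},s_j-\delta]$, apply it to the same label, ordered so that $W_j$ is non-decreasing.
\end{enumerate}
Put $\PP=\mu_0$. Then $\mu_t=Z_t\PP$, and \eqref{C1} and \eqref{meanone} hold. For $s\in(s_j-\delta,s_j]$, define $K_s$ as in Section \ref{prescribe}, with the function $f_j$ and the prescribed value $V_j$. For all other $s$, put $K_s=\Pi^s(\,\cdot\mid\X_s)$. The model is compatible.

In step 2 the function $g$ acts on the lower tails of $V_j$. By \eqref{inverse}, the conditional law $r_s$ of $V_j$ under $\rho_s\mu_s$ therefore equals $n^{f_j}_{s_j}$ at $s=s_j$. By Lemma \ref{flow}, it converges to this law in $L^1(\Pi)$ as $s\uparrow s_j$. It follows from \eqref{mismatch} and \eqref{ncont} that
\[
\lim_{s\uparrow s_j}P^s[f_j]=P^{s_j}[f_j]=\EE[V_j].
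\]
Thus the model is regular and $\psi=\EE[W_1]$.

If step 2 had used the order of step 3, the conditional law of $W_j$ under $\mu_{s_j}$ would have been exactly $\nu_j$, and $\EE[W_1]$ would have been $U$. For either order, $\mu_{s_j-\delta}$ has density $1+O(\delta)$ with respect to $\mu_{s_j}$. The choice of order thus changes the conditional law of $W_j$ at time $s_j-\delta$ by $O(\delta)$. Since $\E$ and $\oplus$ are Lipschitz, $\psi=U+O(\delta)$. Letting $\delta\to0$ completes the proof.
\end{proof}

\begin{remark}
Let $s<t$ and put
\[
\alpha=g_s\bigl(\Pi^s(T_D>t\mid\X_s)\bigr),\qquad\beta=\E_{s,T}\bigl[1_{\{T_D\le t\}}\bigr].
\]
The sharp upper bound on the gain in survival from starting at $s$ is
\begin{equation}\label{effect}
P^s(T_D>t)-P^\infty(T_D>t)\le\Pi\bigl[\E_{0,s}[\alpha\wedge\beta]+\E_{0,s}[\alpha\vee\beta]\bigr]-1.
\end{equation}
Bounding the two plans separately gives $\Pi[\E_{0,s}[\alpha]+\E_{0,s}[\beta]]-1$, which can be much larger. For instance, if nobody dies after $s$, then \eqref{effect} is zero. The separate bounds instead give the full width of the identified interval for $P^\infty(T_D>s)$.
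\end{remark}

\begin{remark}
When $X=D$, equation \eqref{bsde} is an ordinary differential equation. Suppose that $a$, $\Gamma$ and the observed death hazard $d$ of the untreated are constant among the living. The sharp upper bound $S(t)$ on survival without treatment then solves
\[
S'=a\{g(S)-S\}-dS,\qquad S(0)=1.
\]
If $a(\Gamma-1)<d$, it eventually decays at the rate $d-a(\Gamma-1)$. Otherwise it tends to the positive limit $a(\Gamma-1)/\{a(\Gamma-1)+d\Gamma\}$. In that case no length of follow-up can exclude that this fraction of the patients would survive without treatment.
\end{remark}

\section{Sharp bounds for randomized trial measures}

The doctor in the preceding proof uses one ranking of the patients just before each $s_j$ and another at all other times. This costs nothing in the limit because the windows are short. If treatment can begin at any time in the trial, the two rankings compete at every moment, and we need a different argument.

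Let $f$ take values in a finite set $\mathcal Y$, and write $n_s=n_s^f$. Let $b_s$ be bounded, $\X_s$-predictable and zero after death, and let $b_\infty$ be bounded and $\X_T$-measurable. Consider
\[
\Psi=\EE\Bigl[b_\infty f(X)+\int_0^Tb_sK_s[f]\dd s\Bigr].
\]
With $b_s=\tilde a_s\exp(-\int_0^s\tilde a)$ and $b_\infty=\exp(-\int_0^T\tilde a)$, this is the trial mean $\tilde P[f]$. Differences of such weights give contrasts between trials.

Let $\xi_s(y)$, $y\in\mathcal Y$, be bounded $\X_s$-predictable processes. For a fixed path $x$ and a measurable function $s\mapsto y_s\in\mathcal Y$, solve the scalar equation
\begin{equation}\label{ode}
w_0=b_\infty f(x)+\int_0^Tb_sy_s\dd s,\qquad
\dot w_s=a_s\bigl\{\varphi_s\bigl(w_s-\xi_s(y_s)\bigr)-w_s\bigr\},
\end{equation}
where $\varphi_s(z)=\max\{\Gamma_sz,z/\Gamma_s\}$. Let $\kappa^\xi(x)$ be the supremum of $w_T$ over the functions $s\mapsto y_s$.

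\begin{theorem}\label{trials}
The supremum of $\Psi$ over all compatible models is
\begin{equation}\label{dual}
\Psi^*=\inf_\xi\;\Pi\Bigl[\kappa^\xi+\int_0^Ta_s\sum_{y\in\mathcal Y}\xi_s(y)\,n_s(y)\dd s\Bigr].
\end{equation}
The supremum over elementary compatible models is the same. The functional in \eqref{dual} is convex in $\xi$.
\end{theorem}

\begin{proof}
\emph{Relaxed controls.} Let $\mathcal R$ be the set of measurable maps $m$ from $[0,T]$ to the probability vectors on $\{-1,1\}\times\mathcal Y$. With the weak topology of $L^2$ it is compact and metrizable, and the maps whose values are point masses are dense. At time $s$ we associate the number $\rho=\Gamma_s^e$ with the point $(e,y)$. For $(x,m)\in\mathbb X\times\mathcal R$, define
\[
M_t=\exp\Bigl(\int_t^Ta_s(m_s[\rho]-1)\dd s\Bigr),\qquad
Y=b_\infty f(x)+\int_0^Tb_s\,m_s[y]\dd s,
\]
\[
\Lambda^\xi(x,m)=M_0Y-\int_0^Ta_sM_s\,m_s[\rho\,\xi_s(y)]\dd s.
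\]
Weak convergence of $m$ implies uniform convergence of $M$. Thus $\Lambda^\xi$ is bounded, continuous in $m$ and affine in $\xi$.

If $m_s$ is the point mass at $(e_s,y_s)$, then $\Lambda^\xi$ is the terminal value of the solution of
\[
w_0=Y,\qquad\dot w_s=a_s\bigl\{\Gamma_s^{e_s}(w_s-\xi_s(y_s))-w_s\bigr\}.
\]
By comparison of scalar differential equations, maximizing over the signs gives \eqref{ode}. Hence $\kappa^\xi(x)=\max_m\Lambda^\xi(x,m)$. In particular, $\kappa^\xi$ is measurable in $x$ and convex in $\xi$.

Let $\mathcal C$ be the set of probability measures on $\mathbb X\times\mathcal R$ with first marginal $\Pi$. For $\chi\in\mathcal C$, put
\[
\Theta(\chi,\xi)=\chi[\Lambda^\xi]+\Pi\Bigl[\int_0^Ta_s\,n_s[\xi_s]\dd s\Bigr].
\]
Choosing near-maximizers from a countable dense subset of $\mathcal R$ shows that $\Psi^*=\inf_\xi\sup_\chi\Theta(\chi,\xi)$.

\emph{The upper bound.} In a compatible model, let $m_s$ be the product of a law on $\{-1,1\}$ with $m_s[\rho]=\rho_s$ and the law of $f$ under $K_s$. Let $\chi$ be the law of $(X,m)$ under $\mu_T$. Then $\chi\in\mathcal C$ by \eqref{C1}, and $M_t=Z_t/Z_T$. So $\chi[M_0Y]=\Psi$, while the terms containing $\xi$ cancel by \eqref{C2}. Therefore $\Psi=\Theta(\chi,\xi)$ for every $\xi$, and $\Psi\le\Psi^*$. The model with $\rho=1$ shows that $\Psi^*>-\infty$.

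\emph{A relaxed optimum.} The convex set $\mathcal C$ is compact in the weakest topology that makes $\chi[F]$ continuous for all bounded measurable $F$ that are continuous in $m$; see \cite{JM}. The function $\Theta$ is continuous in $\chi$ and affine in each argument. Fan's minimax theorem \cite{Fan} therefore gives a $\chi\in\mathcal C$ with $\Theta(\chi,\xi)\ge\Psi^*$ for all $\xi$. An affine function on a vector space that is bounded below is constant. Thus
\begin{equation}\label{relaxed}
\chi[M_0Y]\ge\Psi^*,\qquad
\chi\bigl[M_s\,m_s[\rho1_{\{y\}}]\bigm|\X_s\bigr]=n_s(y),
\end{equation}
where the second relation holds on $\{s\le T_D\}$ for almost every $s$ and all $y$.

\emph{An approximate model.} Draw $(X,m)$ from $\chi$. Divide $[0,T]$ into $l$ equal intervals, and attach an independent uniform variable to each. For $s$ in a given interval, obtain $(e_s,y_s)$ from that variable by inverting the distribution function of $m_s$. Given $(X,m)$, the pair then has law $m_s$ for each $s$. Put $\rho'_s=\Gamma_s^{e_s}$, and let $M'$ and $Y'$ correspond to this control.

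Given $(X,m)$, each of $\log M'_t-\log M_t$ and $Y'-Y$ is a sum of at most $l$ independent centered terms of size $O(1/l)$. With $\varepsilon=l^{-1/2}$, it follows from \eqref{relaxed} that $E[M_0'Y']\ge\Psi^*-O(\varepsilon)$ and
\[
E\bigl[M'_s\rho'_s1_{\{y_s=y\}}\bigm|\X_s\bigr]=n_s(y)+O(\varepsilon),
\]
with a uniform error term. In particular, $\sigma_s=E[M'_s\rho'_s\mid\X_s]$ has a predictable version, up to a null set of times, that is $1+O(\varepsilon)$ on $[0,T_D]$.

\emph{An exactly compatible model.} Put $\eta=\sqrt\varepsilon$. On $[0,T_D]$, define
\[
\sigma''_s=\frac{1-(1-\eta)\sigma_s}{\eta},\qquad
G_tM''_t=G_T+\int_t^Ta_sG_s\sigma''_s\dd s,\qquad
\rho''_s=\frac{\sigma''_s}{M''_s},
\]
and let all three processes equal one after death. They are $1+O(\eta)$, so $\rho''$ satisfies \eqref{ratio} when $l$ is large. Differentiation shows that $M''_t=\exp\{\int_t^Ta_s(\rho''_s-1)\dd s\}$.

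Using an independent coin, let $(\rho,M)$ be $(\rho',M')$ with probability $1-\eta$ and $(\rho'',M'')$ otherwise. Call the resulting probability measure $\mu$. By construction, $\mu[M_s\rho_s\mid\X_s]=1$ on $\{s\le T_D\}$ for almost every $s$. Conditioning the identity
\[
G_tM_t=G_T+\int_t^Ta_sG_s\rho_sM_s\dd s
\]
on $\X_t$ now gives $\mu[M_t\mid\X_t]=1$.

Put $\PP=M_0\mu$, and let every $\F_t$ be the full $\sigma$-field. Then $Z_t\PP=M_t\mu$, so \eqref{C1} and \eqref{meanone} hold. Among the living, the conditional law of $y_s$ under $\rho_s\mu_s$ is $n_s+O(\eta)$. Define $K_s$ as in Section \ref{prescribe}, prescribing $y_s$ before death and $f(X)$ after it. The model is compatible, and \eqref{mismatch} gives $\Psi\ge\Psi^*-O(\eta)$.

\emph{An elementary model.} In any compatible model, $\Psi=P[RF]$, where
\[
(R,F)=\begin{cases}
\bigl(1/(Z_{T_A}\rho_{T_A}),\;b_{T_A}f(X)/(a_{T_A}G_{T_A})\bigr),&T_A<\infty,\\
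\bigl(1/Z_T,\;b_\infty f(X)/G_T\bigr),&T_A=\infty.
\end{cases}
\]
The $\sigma$-field of the model just constructed is generated by an increasing sequence of finite partitions. Let $L_i$ indicate the cell of the $i$th partition. The $P$-law of $(L_i,T_A,X)$ defines an elementary compatible model. Its ratio $\rho^{(i)}$ is the conditional expectation of $\rho$, given $L_i$ and the predictable sets of the measured history, under the finite measure $1_{\{t\le T_A\}}a_t\dd t\dd P$. So it satisfies \eqref{ratio} and converges to $\rho$ in $L^1$ of that measure. As $\lambda\le Ca$, it also converges in probability at the time $T_A$. Hence $R^{(i)}\to R$ boundedly in probability, and $P[R^{(i)}F]\to\Psi$.
\end{proof}

\begin{remark}
Every choice of $\xi$ in \eqref{dual} gives a valid bound, so an incomplete minimization errs on the safe side. Minimizing over thresholds in this way is the approach of Tan \cite{Tan25} for one strategy. The inner supremum over $s\mapsto y_s$ accounts for the dependence between the outcomes that one patient would have under different plans.
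\end{remark}

\section{The stabilized trial}

The estimate of the predictable variation in \cite{R} leads to $P[R^2]\le e^{\theta^2T}$ for the stabilized likelihood ratio $R$. This suggests that the trial can drift arbitrarily far from the observational study as the follow-up grows. We now show that this does not happen.

\begin{theorem}\label{stab}
Suppose that $\Gamma_t\le\Gamma$ for a constant $\Gamma>1$, and let $\tilde P$ be the stabilized trial of a compatible model. If $B$ is any event and $p=P(B)$, then
\begin{equation}\label{curve}
\tilde P(B)\le\begin{cases}
\dfrac{\Gamma}{\Gamma+1}\bigl\{(\Gamma+1)p\bigr\}^{1/\Gamma},&p\le\dfrac1{\Gamma+1},\\[2ex]
1-\dfrac1{\Gamma+1}\Bigl\{\dfrac{\Gamma+1}{\Gamma}(1-p)\Bigr\}^{\Gamma},&p\ge\dfrac1{\Gamma+1}.
\end{cases}
\end{equation}
In particular,
\begin{equation}\label{tv}
|\tilde P(B)-P(B)|\le\frac{\Gamma-1}{\Gamma+1}.
\end{equation}
Among bounds that hold for all $T$ and all observed laws, \eqref{tv} is optimal and the first line of \eqref{curve} is optimal up to the factor $\Gamma$. This is so even for $X=D$ and $B=\{T_D\le T\}$.
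\end{theorem}

\begin{proof}
Put $\Delta=(\Gamma-1)/(\Gamma+1)$ and $\gamma=1/(\Gamma-1)$, and define
\[
J(z)=\begin{cases}1-z+\Delta z^{1+\gamma},&0<z\le1,\\ \Delta z^{-\gamma},&z\ge1.\end{cases}
\]
This function is continuously differentiable and dominates $(1-z)^+$. We claim that
\begin{equation}\label{hjb}
(1-\rho z)^++(1-\rho)zJ'(z)-J(z)\le0,\qquad1/\Gamma\le\rho\le\Gamma.
\end{equation}
The left side is convex in $\rho$, so it suffices to check the end points. For $z\ge1$ it vanishes at $\rho=\Gamma$, and at $\rho=1/\Gamma$ it equals
\[
(1-z/\Gamma)^+-(1-1/\Gamma)z^{-\gamma}.
\]
For $z\le1$ it vanishes at $\rho=1/\Gamma$, and at $\rho=\Gamma$ it equals
\[
(\Gamma z-1)^+-(\Gamma-1)z^{1+\gamma}.
\]
In each display the linear function is the tangent at $z=1$ of the positive convex function being subtracted. This proves \eqref{hjb}.

Fix $z>0$ and put $z_s=zZ_s$. Given the untreated course, $T_A$ has density $a_sG_s$ under $\tilde P$ and $a_sG_s\rho_sZ_s$ under $P$. The masses at infinity are $G_T$ and $G_TZ_T$, and both measures use the same kernels $K_s$. Therefore
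\[
\tilde P(B)-zP(B)\le\EE\Bigl[\int_0^Ta_sG_s(1-\rho_sz_s)^+\dd s+G_T(1-z_T)^+\Bigr].
\]
By \eqref{hjb}, the derivative of $G_sJ(z_s)$ is at most $-a_sG_s(1-\rho_sz_s)^+$. So the expression in brackets is at most $J(z)$ on every path. Minimizing $zp+J(z)$ over $z$ gives \eqref{curve}. Taking $z=1$, for $B$ and for its complement, gives \eqref{tv}.

To see that \eqref{tv} is optimal, take $1<\Gamma'<\Gamma$ and a hidden variable $L$ that is uniform on $[0,1)$. Let $\lambda_t=\Gamma'$ when the fractional part of $lt+L$ is less than $1/(1+\Gamma')$, and let $\lambda_t=1/\Gamma'$ otherwise. A patient who begins treatment at a time $s$ with $\lambda_s=1/\Gamma'$ dies at a uniform time in $(s,T)$, and nobody else dies. Then $\int_0^t\lambda_s\dd s=t+O(1/l)$ and $a_t=1+O(1/l)$, so \eqref{ratio} holds for large $l$. As $l\to\infty$,
\[
P(T_D\le T)\to\frac{1-e^{-T}}{1+\Gamma'},\qquad
\tilde P(T_D\le T)\to\frac{\Gamma'(1-e^{-T})}{1+\Gamma'}.
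\]
Now let $T\to\infty$ and $\Gamma'\uparrow\Gamma$.

Finally, fix $t<T$ and a hidden class $H$ of probability $1/(\Gamma+1)$. Up to time $t$, let $\lambda_s=\Gamma$ on $H$. Outside $H$, let $\lambda_s=1-\dot Z_s/Z_s$ with $Z_s=(\Gamma+1-e^{-(\Gamma-1)s})/\Gamma$. This intensity lies in $[1/\Gamma,1]$. After $t$, let $\lambda_s=1$ for everybody. The marginal intensity is then $a=1$. Let the members of $H$ who are untreated at $t$ die at a uniform time in $(t,T)$, and let all others survive. We obtain
\[
p=\frac{e^{-\Gamma t}}{\Gamma+1},\qquad
\tilde P(T_D\le T)=\frac{e^{-t}}{\Gamma+1}=\frac{\{(\Gamma+1)p\}^{1/\Gamma}}{\Gamma+1}.\qedhere
\]
\end{proof}

\begin{remark}
In terms of \eqref{roy}, if $a_t\ge a_*$ among the living, then
\[
\|\tilde P-P\|\le\frac{\theta}{\sqrt{\theta^2+4a_*}}.
\]
The constant in \eqref{tv} is $\max_p\{g(p)-p\}$, the largest error caused by a single density ratio in $[1/\Gamma,\Gamma]$. Accumulated selection does matter for rare events. A single such ratio can raise $p$ only to $\Gamma p$, whereas the trial probability can be of order $p^{1/\Gamma}$.
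\end{remark}

\begin{remark}
The bounds for a trial cannot in general be found by averaging the bounds for its plans. Take $a=1$ and $\Gamma=2$. Suppose that nobody dies untreated, and that a patient treated at $s$ dies with probability $1/3$, at a uniform time in $(s,T)$. By Theorem \ref{plans}, the sharp upper bound on mortality under ``start at $s$'' is $1-e^{-s/2}/3$. Its average over the stabilized design tends to $7/9$ as $T\to\infty$. By Theorem \ref{stab}, mortality in that trial is at most $2/3$.
\end{remark}

\section{Concluding remarks}

We have seen that the inequality used in \cite{R} to construct a randomized trial measure also defines a sensitivity model, and that its consequences can be determined exactly. The worst cases in Theorems \ref{plans} and \ref{trials} are approached with a hidden baseline variable that takes finitely many values. Under \eqref{ratio}, an unmeasured process that changes over time and responds to treatment can thus do no more harm than such a variable.

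The bounds are sharp when \eqref{ratio} is the only restriction on the confounding. They remain valid, but may cease to be sharp, if one also assumes that the doctor's policy changes slowly or that the trial hazard depends only on current treatment, as in \cite[Section 5]{R}. If $T_A$ is read as a censoring time, the case $k=0$ of Theorem \ref{plans} gives sharp bounds under dependent censoring. We have not treated confounded treatment and confounded censoring together, nor treatments that can be stopped and restarted.

All our results concern the population law. To apply them, one has to estimate the measured intensities and solve \eqref{bsde}, or minimize \eqref{dual} over a suitable class of processes. The sampling theory of these procedures remains to be developed.

\end{document}
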